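# EXACT REGRET RATES OF RMSPROP AND ADAMNC UNDER THE EXPONENTIAL LOSS ON SEPARABLE STREAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Logistic loss and exponential loss are usually treated as interchangeable on separable data. We ask whether this remains true when RMSProp and AdamNC are run online, and show that it does not. Let $\gamma<1/\sqrt2$ be the margin and $\kappa=\sqrt{\gamma^{-2}-1}-1$. Under the exponential loss and with any fixed hyperparameters, the scalar versions have worst-case regret $\Theta((T/\log T)^{\kappa})$, which is superlinear when $\gamma<1/\sqrt5$. The coordinate-wise versions have regret $e^{\Theta(T)}$ on a stream with five distinct examples. The best tuning of either version gives $\tilde\Theta(T^{\kappa/(1+\kappa)})$. For every such margin this is polynomially larger than the minimax regret, which we compute with its leading constant. The polynomial upper bounds hold for smooth networks of polylogarithmic width under NTK-separability, and they are attained by a linear model in the plane.

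## 1 INTRODUCTION

RMSProp (Tieleman & Hinton, 2012) and Adam (Kingma & Ba, 2015) rescale each step using a moving average of squared gradients. Their online performance is measured by the regret

$$R(T)=\sum_{t=1}^T F_t(w_t)-\inf_w\sum_{t=1}^T F_t(w).$$

With constant decay rates, the regret can be linear on convex problems (Reddi et al., 2018). One may hope that interpolation prevents this. Anonymous (n.d.) studies RMSProp and AdamNC (Adam without bias correction) on wide networks whose neural tangent kernel (NTK) separates the data. That work states polylogarithmic regret bounds for logistic loss and exponential loss alike, and for both the coordinate-wise and the scalar algorithms.

The two losses have the same right tail, which governs full-batch training on separable data. An online learner also meets the left tail. Small losses require weights of norm about $\log T$, and one misclassified example can then cost a power of $T$. What, then, is the true regret of these algorithms under the exponential loss?

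**Our contributions.** We answer this for every margin $\gamma\in(0,1/\sqrt2)$.

| Learner | Worst-case regret | At $\gamma=1/3$ |
|---|---|---|
| Scalar, fixed hyperparameters (Theorem 1) | $\Theta((T/\log T)^\kappa)$ | $\approx T^{1.83}$ |
| Coordinate-wise, fixed hyperparameters, linear model (Theorem 2) | $e^{\Theta(T)}$ | $e^{\Theta(T)}$ |
| Either version, best tuning (Theorem 3) | $\tilde\Theta(T^{\kappa/(1+\kappa)})$ | $\approx T^{0.65}$ |
| Best possible, linear model (Theorem 4) | $\sim(T/\alpha_*)^{\alpha_*}$, $\alpha_*<\frac{\kappa}{1+\kappa}$ | $\sim\sqrt{2T}$ |

The main step is to find the worst position that the iterates can reach. They stay in a ball centered at a rescaled separator. A slowly rotating sequence of correctly classified examples can steer them along the boundary of this ball to its worst point. Remark 1 explains why our lower bounds are consistent with the general theorem of Anonymous (n.d.).

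**Related works.** Section A discusses earlier results and the ideas we borrow.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $x_+=\max\{x,0\}$, and $\tau(\phi)=(\cos\phi,\sin\phi)$. Unless stated otherwise, the positive constants $C,c,K,r_0$ depend only on $\gamma,\beta_1,\beta_2$ and the constants $B,H$ below. The values of $C$ and $c$ may change between lines.

## 2 PRELIMINARY

We measure weights from the initialization, so $w_1=0$. In round $t$ the learner chooses $w_t$ and then receives $(x_t,y_t)$ with $y_t\in\{\pm1\}$. For a twice continuously differentiable model $\Phi$, put

$$q_t(w)=y_t\Phi(w,x_t),\qquad F_t=e^{-q_t},\qquad z_t=\nabla q_t(0),\qquad \ell_t=F_t(w_t).$$

**Assumption 1** (NTK-separability). *For some unit vector $u$ and all $t$, $\|z_t\|\le1$ and $\langle u,z_t\rangle\ge\gamma$, where $0<\gamma<1/\sqrt2$.*

**Assumption 2** (large width). *For all $t$, $|q_t(0)|\le B$, and $\|\nabla^2q_t(w)\|\le D^{-2}$ whenever $\|w\|\le D$. Here $D=K\log T$, and $K$ is a sufficiently large constant.*

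By Taylor's theorem, for $\|w\|\le D$,

$$|q_t(w)-\langle w,z_t\rangle|\le B+\tfrac12,\qquad \|\nabla q_t(w)-z_t\|\le 1/D.\tag{1}$$

Consider the network $m^{-1/2}\sum_{j\le m}a_j\sigma(\langle W_j,x\rangle)$ with fixed $a_j=\pm1$ and $\|x\|\le1$. Its Hessian has norm at most $\sup|\sigma''|/\sqrt m$. Under symmetric initialization (identical pairs of neurons with opposite signs) we have $B=0$, so width $O(\log^4T)$ gives Assumption 2. Liu et al. (2020) prove analogous Hessian bounds at any fixed depth.

The *linear model* $q_t(w)=\langle w,z_t\rangle$ satisfies Assumption 2 for every $D$. For this model $R(T)=\sum_t\ell_t$, and in general $R(T)\le\sum_t\ell_t$.

**Algorithms.** Let $\eta,\epsilon>0$ and $0\le\beta_1<\sqrt{\beta_2}<1$. Starting from $m_0=v_0=0$, AdamNC computes $g_t=\nabla F_t(w_t)$ and

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\quad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\quad w_{t+1}=w_t-\frac{\eta\, m_t}{\epsilon+\sqrt{v_t}}.$$

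The *coordinate-wise* version applies these operations entry by entry. The *scalar* version replaces $g_t^2$ by $\|g_t\|^2$. RMSProp is the case $\beta_1=0$.

Let $R^*(T)$ be the supremum of $R(T)$ over all models and streams satisfying Assumptions 1 and 2. The algorithms are deterministic, so the streams that we construct adaptively can be fixed in advance.

**Parameters.** Put $\theta=\eta/\epsilon$, $\lambda=\beta_1/\sqrt{\beta_2}<1$ and $U=u/\gamma$. Define $r>0$ by

$$re^r=\theta T.\tag{2}$$

Also put

$$\phi_0=\arccos\gamma,\quad b=\sqrt{\gamma^{-2}-1},\quad \kappa=b-1,\quad \alpha=\kappa/b,\quad \nu=1-2\gamma^2 .$$

Since $2\gamma\sqrt{1-\gamma^2}<1$, we have $0<\alpha<\nu<\kappa$.

Call $z$ *admissible* if $\|z\|\le1$ and $\langle U,z\rangle\ge1$. An admissible vector makes an angle of at most $\phi_0$ with $u$. Hence any two have inner product at least $\cos2\phi_0=-\nu$. For $\gamma\ge1/\sqrt2$ this inner product is never negative, which is why we exclude that range.

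## 3 REGRET BOUNDS FOR RMSPROP AND ADAMNC

### 3.1 REGRET BOUNDS FOR GIVEN HYPERPARAMETERS

**Theorem 1** (Scalar version). *Let $H\ge1$, $\eta\le H$, $\epsilon\ge1/H$ and $r\ge r_0$. Then*

$$c\Big(Te^{-r}+\frac{e^{\kappa r}}{\eta}\Big)\le R^*(T)\le C\Big(Te^{-r}+\frac{e^{\kappa r}}{\eta}\Big).$$

*In particular, $R^*(T)=\Theta((T/\log T)^\kappa)$ for fixed $\eta,\epsilon$. The lower bound is attained by the linear model in $\mathbb R^2$, and it also holds for the coordinate-wise version.*

**Theorem 2** (Coordinate-wise version). *There are five examples, depending only on $\gamma$ and satisfying Assumption 1 for the linear model, with the following property. For all fixed $\eta,\epsilon,\beta_1,\beta_2$, some infinite stream of these examples gives*

$$e^{cT}\le R(T)\le e^{CT}\quad\text{for all large }T.$$

*Here $c$ and $C$ may also depend on $\eta,\epsilon$. The upper bound holds for every admissible stream in the same dimension.*

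We make two comments. First, by (2), the second term in Theorem 1 equals $Te^{(\kappa-1)r}/(\epsilon r)$, and the lower bound $Te^{-r}$ holds for every $r$ (Lemma 3). So if $\gamma<1/\sqrt5$ and $\epsilon$ is fixed, no bounded learning rate gives sublinear regret, even if it depends on $T$. Second, the examples in Theorem 2 are chosen before the hyperparameters. Only their order depends on the algorithm.

### 3.2 THE BEST TUNING AND THE MINIMAX REGRET

**Theorem 3** (Best tuning). *For both versions and all large $T$,*

$$\inf_{\eta,\epsilon>0}R^*(T)\ge cT^{\alpha},\qquad \alpha=1-\frac{\gamma}{\sqrt{1-\gamma^2}}.$$

*With $\eta=1$, the scalar version attains $O(T^\alpha)$ at $\epsilon=bT^\alpha/\log T$, and the coordinate-wise version attains $O(T^\alpha\log^2T)$ at $\epsilon=T^\alpha\log T$.*

For comparison, let $\mathcal V(T)$ be the smallest worst-case regret of any deterministic learner that knows $T$ and $\gamma$, for the linear model in dimension $d\ge2$.

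**Theorem 4** (Minimax regret). *Let $\rho=\frac{1-\gamma}{2\gamma}$ for $\gamma\le\frac12$ and $\rho=1-2\gamma^2$ otherwise. Let $\alpha_*=\rho/(1+\rho)$. Then, uniformly in $d$,*

$$\mathcal V(T)=(1+o(1))\,(T/\alpha_*)^{\alpha_*}.$$

*Regret $O(T^{\alpha_*})$ is achievable for every model satisfying Assumptions 1 and 2.*

For $\gamma\le\frac12$ we have $1+\rho=\frac{1+\gamma}{2\gamma}<b$, and otherwise $\rho=\nu<\kappa$. Thus $\alpha_*<\alpha$, and every tuning of RMSProp and AdamNC is polynomially suboptimal.

Polynomial regret also occurs on randomly initialized nonlinear networks.

**Proposition 1.** *There are absolute constants $C,\gamma_0>0$ with the following property. Take the two-layer tanh network on $\mathbb R^{T+2}$ with symmetric standard Gaussian initialization, where $T\ge2$ and $m\ge C(\log^4T+\log(1/\delta))$. With probability at least $1-\delta$, every deterministic learner has $R(T)\ge\sqrt T-2$ on some stream with NTK margin $\gamma_0$.*

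**Remark 1.** These results do not contradict Theorem 5 of Anonymous (n.d.), but they rule out reading it as a polylogarithmic bound at a fixed margin. In that paper's notation, the width condition for the exponential loss implies $m\ge16D_{\ell_2}^2R_2$ with $D_{\ell_2}\ge\frac32$, and its Lemma 1 gives $\|\nabla\Phi\|\le R_2/m$. The output therefore changes by at most $D_{\ell_2}R_2/m\le1/24$ between the initialization and the comparator, whose total loss is at most $\epsilon$. If the initial outputs are bounded by $B$, the hypotheses force $T\le e^{B+1/24}\epsilon$.

## 4 TECHNICAL LEMMAS

**Lemma 1.** *In the scalar version, $\sum_{s\le t}\beta_1^{t-s}\|g_s\|\le C\sqrt{v_t}$, so every step has length at most $C\eta$. In the coordinate-wise version the same holds in each coordinate.*

*Proof.* Sum the inequalities $\beta_1^{t-s}\|g_s\|\le\lambda^{t-s}\sqrt{v_t/(1-\beta_2)}$. ∎

The next lemma locates the iterates.

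**Lemma 2.** *Let $n\le T$, $r\ge1$ and $D\ge6r/\gamma$. Suppose that for all $t\le n$ we have $\|w_t\|\le D$ and $w_{t+1}-w_t=\sum_{s\le t}a_{t,s}z_{t,s}$, where*

*(i) $\|z_{t,s}-z_s\|\le3/D$;*

*(ii) $0\le a_{t,s}\le\theta(1-\beta_1)\beta_1^{t-s}\ell_s$, and $a_{t,s}\le\lambda a_{t-1,s}$ for $s<t$;*

*(iii) $a_t:=\sum_{s\le t}a_{t,s}\le C$.*

*Put $P_n=\sum_{t\le n}a_t$ and $Q_n=r^{-1}\sum_{t\le n}a_{t,t}(\log\ell_t)_+$. Then $\|w_{n+1}\|\le2P_n\le Cr$, and every admissible $z$ satisfies*

$$-\langle w_{n+1},z\rangle\le\max\{\nu r,\ \kappa r-Q_n/b\}+C.\tag{3}$$

*The constants do not depend on $D$.*

*Proof.* By (i), $\|z_{t,s}\|\le2$ and $\langle u,z_{t,s}\rangle\ge\gamma/2$. Since $\|w_t-rU\|\le2D$,

$$\langle w_t-rU,z_{t,s}\rangle\le\langle w_t,z_s\rangle-r+6.$$

We bound $\langle w_t,z_s\rangle$ in two ways. It is at most $\|w_t\|\le\min\{D,(1+3/D)P_{t-1}\}\le P_{t-1}+3$. By (1) and (iii), it is also at most $-\log\ell_s+C(1+t-s)$.

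For $P\ge0$ and real $x$,

$$\min\{P,-x\}-r\le-(r-P)_+-x_++(-x-r)_+ .$$

This is checked separately for $x\ge0$, for $x<0$ with $P\le r$, and for $x<0$ with $P>r$. Therefore

$$\langle w_t-rU,z_{t,s}\rangle\le-(r-P_{t-1})_+-(\log\ell_s)_++(-\log\ell_s-r)_++C(1+t-s).$$

Multiply by $a_{t,s}$ and sum over $s\le t\le n$. The four terms on the right are handled as follows.

- Comparison with $\int_0^{P_n}(r-p)_+\,dp$ gives $2\sum_ta_t(r-P_{t-1})_+\ge r^2-(r-P_n)_+^2$.
- Keeping only $s=t$ gives $\sum a_{t,s}(\log\ell_s)_+\ge rQ_n$.
- We have $\sum_ta_{t,s}\le\theta\ell_s$ and $\ell(-\log\ell-r)_+\le e^{-r}$. So the third sum is at most $\theta Te^{-r}=r$.
- By (ii), $\sum_{t\ge s+k}a_{t,s}\le\lambda^k\sum_{t\ge s}a_{t,s}$. Summing over $k\ge0$ and $s$ gives $\sum a_{t,s}(1+t-s)\le P_n/(1-\lambda)$.

Also $\sum_t\|w_{t+1}-w_t\|^2\le CP_n$ and $\|rU\|^2-r^2=b^2r^2$. Expanding the squared distance to $rU$ step by step yields

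$$\|w_{n+1}-rU\|^2\le b^2r^2+(r-P_n)_+^2-2rQ_n+C(r+P_n).\tag{4}$$

It follows that $\gamma P_n/2\le\langle u,w_{n+1}\rangle\le2r/\gamma+C\sqrt{r+P_n}$, and hence $P_n\le Cr$.

If $P_n\ge r$, then (4) and concavity of the square root give $\|w_{n+1}-rU\|\le br-Q_n/b+C$. Now (3) follows from $-\langle w_{n+1},z\rangle\le\|w_{n+1}-rU\|-r$. If $P_n<r$, then $\langle z_s,z\rangle\ge-\nu$ gives $-\langle w_{n+1},z\rangle\le(\nu+3/D)r\le\nu r+1$. ∎

The remaining lemmas concern either version on the linear model in $\mathbb R^2$. We take $u=\tau(\phi_0)$, so that $U=(1,b)$. The vectors $e_1$ and $z^*=\tau(2\phi_0)$ are admissible, with $\langle U,z^*\rangle=1$ and $\langle e_1,z^*\rangle=-\nu$.

**Lemma 3** (Constant stream). *Let $\eta,\epsilon>0$ be arbitrary and $z_t\equiv e_1$. Then $w_t=\omega_te_1$ with $0\le\omega_{t+1}-\omega_t\le\theta$. Moreover:*

*(a) $R(T)\ge Te^{-r}$ and $R(T)\ge c\min\{T,1/\eta\}$;*

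*(b) for $x\ge1$, $\omega_t$ reaches $x$ within $C(x^2+x/\eta+e^x/\theta)$ rounds.*

*Proof.* The step bounds follow by induction from $0<\ell_t\le1$.

(a) We have $\omega_t\le\theta\sum_s\ell_s=\theta R(T)$, so $R(T)\ge Te^{-\theta R(T)}$. Comparing with (2) gives $\theta R(T)\ge r$, which is the first claim. The second follows from $\omega_t\le C\eta(t-1)$.

(b) Let $t_k$ be the first time that $\omega_t\ge k$. For $t\ge t_k+Ck$, the first coordinate has $v_t\le\beta_2^{t-t_k}+e^{-2k}\le2e^{-2k}$. While $\omega_t<k+1$, each such step is at least $\eta(1-\beta_1)e^{-k-1}/(\epsilon+2e^{-k})$. Thus $t_{k+1}-t_k\le C(1+k+1/\eta+e^k/\theta)$. Sum over $0\le k<\lceil x\rceil$. ∎

**Lemma 4** (Rotating stream). *If $\theta\le H^2$, $r\ge r_0$ and $\eta T\ge r^3$, then some admissible stream gives $R(T)\ge c(1+1/\eta)e^{\kappa r}$.*

*Proof.* The hypotheses and (2) give

$$T\ge re^r/H^2,\qquad \theta e^{-r}=r/T,\qquad e^{-r}/\epsilon\le r^{-2}.\tag{5}$$

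Put $C_1=1+3H^2/(1-\beta_1)$. Choose $C_2\ge H^2$ such that $\gamma e^{C_2-H^2-C_1}\ge80b$. We choose $r_0$ after these constants.

**Stage 1.** Present $e_1$ until $\omega_t\ge r-C_2$. By Lemma 3 and (5), this takes at most $C(r^2+T/r^2+T/r)\le T/4$ rounds. At the resulting time $t_1$ we have $w_{t_1}=\bar re_1$, with $r-C_2\le\bar r\le r-C_2+H^2$.

**Stage 2.** Define an auxiliary sequence by $\hat w_{t_1}=w_{t_1}$ and $\hat w_{t+1}=\hat w_t+\theta\ell_tz_t$. Write it in polar coordinates around $\bar rU$:

$$\hat w_t=\bar rU+N_t\,\tau(\phi_t-\pi/2),\qquad N_{t_1}=b\bar r,\quad\phi_{t_1}=0.$$

Let $\phi^*=2\phi_0-\pi/2\in(0,\pi/2)$. While $\phi_t<\phi^*$, present the tangent vector

$$z_t=\tau(\phi_t)/\langle U,\tau(\phi_t)\rangle .$$

The denominator equals $\cos(\phi_t-\phi_0)/\gamma\in[1,1/\gamma]$. So $z_t$ is admissible, $\|z_t\|\ge\gamma$, and $\langle\hat w_t,z_t\rangle=\bar r$.

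We claim that $\|w_t-\hat w_t\|\le C_1$ throughout this stage. Suppose this holds up to time $n\le T$. Then, for $t_1\le t\le n$,

$$e^{-\bar r-C_1}\le\ell_t\le\bar\ell:=e^{C_1+C_2-r}\le1.$$

Write the update as $w_{t+1}=w_t-\theta E_tm_t$, where $E_t=\epsilon/(\epsilon+\sqrt{v_t})$ is a scalar or a diagonal matrix. With $j=t-t_1$,

$$\|m_t\|\le\min\{1,\beta_1^j+\bar\ell\},\qquad\|I-E_t\|\le\min\{1,(\beta_2^{j/2}+\bar\ell)/\epsilon\}.$$

We have $w_{n+1}-\hat w_{n+1}=\theta\sum_{t=t_1}^n[(g_t-m_t)+(I-E_t)m_t]$, and the terms $g_t-m_t=\frac{\beta_1}{1-\beta_1}(m_t-m_{t-1})$ telescope. Hence

$$\|w_{n+1}-\hat w_{n+1}\|\le\frac{3\theta}{1-\beta_1}+\frac{\theta\bar\ell}{\epsilon(1-\sqrt{\beta_2})}+\frac{\theta T\bar\ell^2}{\epsilon}.$$

By (5), the last two terms are $O(1/r)$. This proves the claim for large $r_0$.

Each auxiliary step is tangential and has length $\Delta_t=\theta\ell_t\|z_t\|\le N_t$. Therefore

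$$\psi_t:=\phi_{t+1}-\phi_t=\arctan(\Delta_t/N_t)\le\pi/4,\qquad N_t\le N_{t+1}=\frac{N_t}{\cos\psi_t}\le N_te^{\psi_t}.$$

So $N_t\le e^{\pi/2}b\bar r\le5br$ during the stage, and by (5),

$$\psi_t\ge\frac{\Delta_t}{2N_t}\ge\frac{\gamma e^{C_2-H^2-C_1}}{10bT}\ge\frac8T.$$

The stage thus ends within $T/4$ rounds, at a time $t_2$ with $0\le\phi_{t_2}-\phi^*\le\psi_{t_2-1}$. At that time

$$\langle\hat w_{t_2},z^*\rangle=\bar r-N_{t_2}\cos(\phi_{t_2}-\phi^*)\le\bar r-N_{t_2-1}\le-\kappa\bar r.$$

**Stage 3.** Present $z^*$ in all remaining rounds. We have $\langle w_{t_2},z^*\rangle\le-\kappa r+C$, and each step has length at most $C\eta$. So each of the next $\lceil1/\eta\rceil\le T/2$ losses is at least $ce^{\kappa r}$. ∎

## 5 PROOF OF THEOREM 1

**Lower bound.** We have $\theta\le H^2$ and $\eta T=\epsilon re^r\ge r^3$. Apply Lemmas 3(a) and 4.

**Bounded iterates.** Note that $r\le\log(H^2T)$. Suppose that $\|w_t\|\le D$ for $t\le n$. By (1), $\gamma\ell_t/2\le\|g_t\|\le2\ell_t$. Take

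$$z_{t,s}=\nabla q_s(w_s),\qquad a_{t,s}=\frac{\eta(1-\beta_1)\beta_1^{t-s}\ell_s}{\epsilon+\sqrt{v_t}}.$$

Condition (i) of Lemma 2 follows from (1), condition (ii) from $v_t\ge\beta_2v_{t-1}$, and condition (iii) from Lemma 1. Hence $\|w_{n+1}\|\le Cr\le D$ when $K$ is large. By induction, Lemma 2 applies for all $n\le T$.

**Summing the losses.** We have $\sum_t\sqrt{v_t}\le C_3\sum_t\ell_t$ with $C_3=2/(1-\sqrt{\beta_2})$. So the rounds with $\sqrt{v_t}\ge2C_3\ell_t$ carry at most half of the total loss. In every other round,

$$\ell_t=\frac{a_{t,t}(\epsilon+\sqrt{v_t})}{\eta(1-\beta_1)}\le \frac C\eta\,a_{t,t}(\epsilon+\ell_t).$$

Since $P_T\le Cr$ and $\epsilon r/\eta=Te^{-r}$,

$$\sum_t\ell_t\le CTe^{-r}+\frac C\eta\sum_ta_{t,t}\ell_t.$$

It remains to bound the last sum by $Ce^{\kappa r}$. Put $\kappa'=(\nu+\kappa)/2$ and $J=\{t:\ell_t>e^{\kappa'r}\}$. The rounds outside $J$ contribute at most $Cre^{\kappa'r}\le Ce^{\kappa r}$.

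Let $A_t=\sum_{s\in J,\,s\le t}a_{s,s}$, so that $Q_t\ge\kappa'A_t$. For $t\in J$ and large $r_0$, (1) shows that the maximum in (3), with $n=t-1$, must be its second entry. Thus $\ell_t\le Ce^{\kappa r-\kappa'A_{t-1}/b}$. The increments of $A_t$ are bounded, so

$$\sum_{t\in J}a_{t,t}\ell_t\le Ce^{\kappa r}\int_0^\infty e^{-\kappa'x/b}\,dx\le Ce^{\kappa r}.$$

Finally, for fixed $\eta,\epsilon$, (2) gives $e^r=\Theta(T/\log T)$. ∎

## 6 PROOF OF THEOREM 2

The idea is to make the gradients much larger than $\epsilon$. The coordinate-wise algorithm then moves along their signs, and we choose three examples whose signs add up to a harmful direction. Constants in this section may depend on $\eta$ and $\epsilon$.

**The examples.** Fix $\gamma'\in(\gamma,1/\sqrt2)$, and let $u',z'$ be the planar vectors $u,z^*$ for the margin $\gamma'$. Put $\mu=\gamma/\gamma'$, $n=\lceil396/(1-\mu^2)\rceil$ and $d=2+3n$. Let $\xi^1,\xi^2,\xi^3\in\mathbb R^{3n}$ be the three cyclic shifts of $(3,-1,-1)$, with each entry repeated $n$ times. The five examples in $\mathbb R^d$ are

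$$e_1,\qquad h^0=(\mu u',0),\qquad h^j=\big(\mu z',\tfrac6n\xi^j\big)\quad(j=1,2,3).$$

They have norm at most $1$, and $(u',0)$ separates them with margin $\gamma$. Lemma 1 gives $\|w_t\|\le Ct$, which proves the upper bound.

For the lower bound, define

$$W(w)=\min\{\langle w,h^0\rangle,-\langle w,h^1\rangle,-\langle w,h^2\rangle,-\langle w,h^3\rangle\}.$$

This function is positively homogeneous, superadditive and $1$-Lipschitz, and $W(e_1)>0$. All entries of $h^1,h^2,h^3$ are nonzero, and

$$\zeta:=\sum_{j=1}^3\operatorname{sign}(h^j)=(-3,3,-1,\dots,-1).$$

We have $\langle\zeta,h^j\rangle\le3\sqrt2-6<0$ for $j\ge1$, and $\langle\zeta,h^0\rangle=3\mu(\sqrt{1-\gamma'^2}-\gamma')>0$. So $W(\zeta)>0$. Put $\delta=1/(12\sqrt d)$ and $c_0=\delta W(\zeta)/2$.

**The stream.** Present $e_1$ until $W(w_t)$ exceeds a large constant $\bar W$, which is possible by Lemma 3(b). Then run cycles $k=1,2,\dots$, and let $W_k$ be the value of $W$ at the start of cycle $k$. A cycle consists, for $j=1,2,3$ in turn, of an idle block followed by an active block with $h^j$. The blocks are defined below.

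We prove by induction that cycle $k$ stays within distance $W_k/2$ of its start, lasts at most $CW_k$ rounds, and gives $W_{k+1}\ge(1+c_0)W_k$. The constants do not depend on $k$ or $\bar W$.

Assume these claims for the earlier cycles, and follow cycle $k$ as long as it stays in that ball. All iterates so far have norm at most $W_1/W(e_1)+\sum_{i\le k}W_i/2\le CW_k$. So all gradients so far have norm at most $e^{CW_k}$. Inside the ball, $h^0$ has loss at most $e^{-W_k/2}$, and $h^1,h^2,h^3$ have loss at least $e^{W_k/2}$.

**Idle block.** Present $h^0$ until all entries of $m_t$ and $v_t$ have absolute value at most $1$. By geometric decay this takes $O(W_k)$ rounds. Separate the old momentum from the new gradients and apply Lemma 1 to the former. The $i$-th step then has length at most $C\lambda^i+Ce^{-W_k/2}$, so the block has path length $O(1)$.

**Active block.** Present $h^j$ repeatedly. Index the losses within the block by $i\ge1$, and define

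$$M_i=\beta_1M_{i-1}+(1-\beta_1)\ell_i,\qquad V_i=\beta_2V_{i-1}+(1-\beta_2)\ell_i^2,\qquad M_0=V_0=0.$$

Entry by entry, $-m=h^jM_i+O(1)$ and $\epsilon+\sqrt v=|h^j|\sqrt{V_i}+O(1)$. Both $M_i$ and $\sqrt{V_i}$ are at least $ce^{W_k/2}$. So the $i$-th step equals

$$\chi_i\big(\operatorname{sign}(h^j)+O(e^{-W_k/2})\big),\qquad\chi_i:=\eta M_i/\sqrt{V_i}\le C.$$

In particular, $\ell_i$ decreases. Stop when $\sum_i\chi_i$ first reaches $\delta W_k$. The displacement is then $\delta W_k\operatorname{sign}(h^j)+O(1)$, and the path length is at most $W_k/12+C$.

To bound the duration, split the rounds $i\ge2$ into two types.

- If $\ell_i^2\ge V_i/2$, then $\chi_i\ge\eta(1-\beta_1)/\sqrt2$, so there are $O(W_k)$ such rounds. In each of them $V_i\le2V_{i-1}$, because $\ell_i\le\ell_{i-1}$.
- Otherwise $V_i\le\frac{2\beta_2}{1+\beta_2}V_{i-1}$. Since $V_1\le e^{CW_k}$ and $V_i\ge1$, there are $O(W_k)$ of these rounds as well.

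**Closing the induction.** The path length of the cycle is at most $W_k/4+C<W_k/2$, so it never leaves the ball. Its displacement is $\delta W_k\zeta+O(1)$. For large $\bar W$,

$$W_{k+1}\ge W_k+\delta W_kW(\zeta)-C\ge(1+c_0)W_k.$$

Given a large $T$, let $k$ be the last completed cycle. Geometric growth and $W_{k+1}\le\frac32W_k$ give $T\le CW_k$. Cycle $k$ contains a loss of at least $e^{W_k/2}$, so $R(T)\ge e^{cT}$. ∎

## 7 CONCLUSION

Under the exponential loss, a margin and a large width do not give polylogarithmic online regret. With fixed hyperparameters, scalar normalization yields a polynomial rate with an explicit exponent, while coordinate-wise normalization allows exponential regret. Tuning makes both versions sublinear, but it cannot make them minimax optimal.

**Limitations.** The matching lower bounds use the linear model. For Gaussian-initialized networks we prove only the lower bound of Proposition 1. We treat constant learning rates without projection, and we do not optimize the dependence of the constants on $\gamma,\beta_1,\beta_2$.

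## A RELATED WORKS

**Adaptive methods.** Alacaoglu et al. (2020) prove $O(\sqrt T)$ regret for Adam-type methods with bounded gradients and iterates. Reddi et al. (2018) and Heilman & Mohanty (2026) obtain nonvanishing average regret using linear losses. Karimireddy et al. (2019) show that sign descent can fail on convex problems, and Theorem 2 exploits this weakness. Zhang et al. (2024), Baek et al. (2025) and Fan & Szepesvári (2026) study Adam on a fixed separable training set rather than its worst-case regret.

**Separable classification.** Ji & Telgarsky (2020) and Taheri & Thrampoulidis (2024) analyze gradient descent at polylogarithmic width. Our setting and the induction that bounds the iterates follow these works and Anonymous (n.d.). Schliserman & Koren (2023) prove tight risk bounds for smooth losses, a class that excludes the exponential loss. Their lower bound also charges a confident predictor on a rare example. Wu et al. (2023) distinguish the two losses through the stability of full-batch gradient descent with large steps.

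**Borrowed techniques.** The path-length bound in Lemma 2 adapts the perceptron argument of Novikoff (1962). Evron et al. (2023) use slowly rotating examples to cause forgetting in sequential projections, and theirs is the closest construction to Lemma 4. Removing momentum through an auxiliary sequence is standard. The learner in Section C rescales the aggressive ROMMA algorithm of Li & Long (2002).

## B PROOF OF THEOREM 3

Take $H=1$ throughout.

**Lower bound.** We may assume $R^*(T)\le T^\alpha$. Lemma 3(a) then gives $e^r\ge T^{1/b}$ and $1/\eta\le CT^\alpha$.

If $\theta\le1$, then $r\le\log T$, so $\eta T\ge r^3$ for large $T$. Lemma 4 gives $R^*(T)\ge ce^{\kappa r}\ge cT^\alpha$.

If $\theta>1$, then by Lemma 3(b) the constant stream reaches $\omega_t\ge\log T-C$ before time $T$. Presenting $z^*$ next costs $e^{\nu\omega_t}\ge cT^\nu\ge cT^\alpha$.

**Upper bounds.** For the scalar version the stated tuning gives $r=(\log T)/b$, and Theorem 1 applies.

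For the coordinate-wise version, $r=\Theta(\log T)$ and $e^r=\Theta(T^{1/b}/\log^2T)$. Suppose that $\|w_t\|\le D$ and $\ell_t\le\epsilon/(2D)$ for $t\le n$. This holds for $n=1$ when $T$ is large. Then $E_t=\operatorname{Diag}(\epsilon/(\epsilon+\sqrt{v_t}))$ satisfies $\|I-E_t\|\le1/D$. So Lemma 2 applies with

$$z_{t,s}=E_t\nabla q_s(w_s),\qquad a_{t,s}=\theta(1-\beta_1)\beta_1^{t-s}\ell_s,\qquad a_t\le1.$$

It gives $\|w_{n+1}\|\le D$ and

$$\ell_{n+1}\le Ce^{\kappa r}\le CT^\alpha(\log T)^{-2\kappa}\le\epsilon/(2D)$$

for large $T$. This closes the induction. Finally, $\theta(1-\beta_1)\sum_t\ell_t\le P_T\le Cr$, so $R(T)\le C\epsilon r=O(T^\alpha\log^2T)$. ∎

## C PROOF OF THEOREM 4

For $p\in[1,1/\gamma]$, put $\vartheta=\arccos(\gamma p)\in[0,\phi_0]$ and

$$\varrho(p)=-p\cos(\vartheta+\phi_0)=\frac{-\cos(2\vartheta+\phi_0)-\gamma}{2\gamma}.$$

This function has a unique maximizer $p_*$, corresponding to $\vartheta_*=\min\{\phi_0,(\pi-\phi_0)/2\}$, and $\varrho(p_*)=\rho$.

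Let $G(x)=(x/\alpha_*)^{\alpha_*}$. It is concave and satisfies $G'=G^{-1/\rho}$. With $S_t=\rho^{-1}\log G(T-t+1)>0$,

$$e^{-S_t}=G'(T-t+1),\qquad e^{\rho S_t}=G(T-t+1).\tag{6}$$

**Lower bound.** Let $z^0=e_1/p_*$ and $z^\pm=\tau(\pm(\vartheta_*+\phi_0))$. The vector $\tau(\pm\vartheta_*)$ separates $\{z^0,z^\pm\}$ with margin $\gamma$, and $z^++z^-=-2\rho z^0$.

Present $z^0$ until the first $t$ with $\langle w_t,z^0\rangle\ge S_t$. At that time one of $z^\pm$ has inner product at most $-\rho S_t$ with $w_t$. Present it from then on. By (6) and concavity,

$$R(T)\ge\sum_{s<t}G'(T-s+1)+G(T-t+1)\ge G(T+1)-G(1).$$

If there is no such time, the same bound holds with $t=T+1$.

**Upper bound.** Let $\bar w_1=0$, and let $\bar w_{t+1}$ be the point of minimum norm in

$$\{w:\ \langle w,\bar w_t\rangle\ge\|\bar w_t\|^2,\ \langle w,z_t\rangle\ge1\}.$$

Put $p_t=\|\bar w_t\|$ and $\delta_t=(1-\langle\bar w_t,z_t\rangle)_+$. By induction and the optimality condition, $U$ is always feasible. So $\langle U,\bar w_t\rangle\ge p_t^2$ and $p_t\le1/\gamma$. The two constraints give

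$$p_{t+1}^2\ge p_t^2+\|\bar w_{t+1}-\bar w_t\|^2\ge p_t^2+\delta_t^2.$$

Thus $\sum_t\delta_t^2\le\gamma^{-2}$, and $p_t\ge1$ for $t\ge2$. For $t\geq2$ the angle between $\bar w_t$ and $u$ is at most $\arccos(\gamma p_t)$, so $-\langle\bar w_t,z_t\rangle\le\varrho(p_t)_+\le\rho$.

Choose $\rho'\in(0,\rho)$ such that $\varrho(p)>\rho'$ implies $|p^2-p_*^2|<\frac12$. Call a round *critical* if $\langle\bar w_t,z_t\rangle<-\rho'$. Such a round has $\varrho(p_t)>\rho'$ and increases $p_t^2$ by more than $1$, so there is at most one. Denote it by $t_*$, with $t_*=T+1$ if there is none.

The learner plays $S_t\bar w_t$ for $t\le t_*$, and $\frac{\log T}{1+\rho'}\bar w_t$ afterwards. All scale factors are $O(\log T)$. Put $\alpha'=\rho'/(1+\rho')<\alpha_*$, and split the rounds into three groups.

- There are $O(\log^4T)$ noncritical rounds with $\delta_t>\log^{-2}T$, and each costs $O(T^{\alpha'})$.
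- The other rounds after $t_*$ cost $O(T^{\alpha'})$ in total.
- By (6) and concavity, the other rounds before $t_*$ and the critical round together cost at most
$$(1+o(1))\sum_{t<t_*}G'(T-t+1)+G(T-t_*+1)\le(1+o(1))G(T).$$

This proves the formula for $\mathcal V(T)$. For a nonlinear model, run the same learner on the features $z_t$. Its iterates have norm at most $D$, so by (1) each loss changes by a factor of at most $e^{B+1/2}$. ∎

## D PROOF OF PROPOSITION 1

For $i\le T+1$, let $x_i=(e_i+e_{T+2})/\sqrt2$, and let $\varphi_i$ be the gradient of $\Phi(\cdot,x_i)$ at initialization. Then $\|\varphi_i\|\le1$. Each $\langle\varphi_i,\varphi_j\rangle$ is $\langle x_i,x_j\rangle$ times an average of $m/2$ independent variables in $(0,1]$. Its mean is an absolute constant $k_1$ if $i=j$. For $i\ne j$ it is an absolute constant $k_0$, and $0<k_0\le k_1/2$ by Cauchy–Schwarz. Put

$$\Lambda=\frac{k_0+k_1}{2k_0},\qquad\gamma_0=\frac{k_1-k_0}{4(\Lambda+1)}\le\frac{k_0}2.$$

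By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all these inner products are within $\gamma_0$ of their means.

On this event, for $t\le T$, the vector $\Lambda\varphi_{T+1}-\varphi_t$ has norm at most $\Lambda+1$. Its inner product with $-\varphi_t$, and with every $\varphi_s$ for $s<t$, is at least $(k_1-k_0)/4$. So the labels $(+,\dots,+,-)$ on $x_1,\dots,x_t$ have NTK margin at least $\gamma_0$. The vector $\varphi_{T+1}$ shows the same for the all-positive labels.

Present $(x_t,+1)$ as long as $\Phi(w_t,x_t)<\frac12\log T$. At the first $t$ where this fails, present $(x_t,-1)$ and repeat it until the end. Either every loss exceeds $T^{-1/2}$, or one loss is at least $\sqrt T$. In both cases $\sum_t\ell_t\ge\sqrt T$.

The width condition gives (1) with $B=0$ and $D=\gamma_0^{-1}\log T$. The comparator $Du$ therefore has total loss at most $e^{1/2}<2$. ∎
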